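# On Fisher–Rao particle systems with a bandwidth at the interparticle scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted particle approximation of the entropic Fisher–Rao gradient flow, $N$ particles are drawn once from a density $\mu_0$ on a compact subset of $\mathbb R^d$, and the entropy is smoothed with a Gaussian kernel of bandwidth $\varepsilon$. We ask which optimization problem this system solves when $\varepsilon\to0$ and $N\varepsilon^d\to\lambda\in[0,\infty]$. We prove convergence to a homogenized flow for every $\lambda$. For convex energies and $0<\lambda<\infty$, the system minimizes the original energy with the reference measure $\pi$ replaced by a multiple of $\pi M(\lambda\mu_0)$, where $M(s)$ is the capacity per unit volume of a Poisson cloud of intensity $s$. The method is consistent if and only if $\lambda=\infty$ or $\mu_0$ is uniform. We also prove that $1-M(s)=\exp(-(\gamma_d+o(1))s^{2/(d+2)})$, which gives the logarithmic asymptotics of the bias. The constant $\gamma_d$ is determined by an extremal problem for band-limited functions, and we compute it for $d=1$.

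## 1 INTRODUCTION

Let $\mathcal X\subset\mathbb R^d$ be compact and of positive Lebesgue measure. The entropic mean-field problem is to minimize
$$V^\sigma(m)=F(m)+\sigma\operatorname{KL}(m|\pi),\qquad m\in\mathcal P(\mathcal X),\tag{1}$$
where $\sigma>0$ and $\pi=e^{-U}$. For convex $F$, the minimizer is the long-time limit of the Fisher–Rao gradient flow
$$\partial_t\mu_t=-\mu_t\Big(\frac{\delta V^\sigma}{\delta\mu}(\mu_t,\cdot)-\int\frac{\delta V^\sigma}{\delta\mu}(\mu_t,x)\,\mu_t(dx)\Big),\tag{2}$$
started from a density bounded above and below (Liu et al., 2023).

Lazić et al. (2026) approximate (2) by particles that never move. The positions $X^1,\dots,X^N$ are i.i.d. with law $\mu_0$, and the weights solve
$$\dot w^i_t=-w^i_t\,a_\varepsilon(\mu^N_t,X^i),\qquad w_0^i=1,\qquad \mu^N_t=\frac1N\sum_{i=1}^Nw^i_t\delta_{X^i},\tag{3}$$
where
$$a_\varepsilon(m,\cdot)=\frac{\delta F}{\delta\mu}(m,\cdot)+\sigma\log\frac{K_\varepsilon*m}{\pi}+\sigma\theta\,K_\varepsilon*\frac{m}{K_\varepsilon*m}-c(m).$$
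The constant $c(m)$ makes the $m$-mean of $a_\varepsilon(m,\cdot)$ zero, and $\theta\in\{0,1\}$. The case $\theta=0$ goes back to Lu et al. (2019) and is the continuous-time form of the algorithm of Lazić et al. The case $\theta=1$ is the gradient flow of the kernelized energy of Lu et al. (2023).

The existing analysis sends $N\to\infty$ before $\varepsilon\to0$, so each kernel window contains infinitely many particles. Already in moderate dimension, however, one cannot afford both a small $\varepsilon$ and a large $N\varepsilon^d$. Since the positions are frozen, the gaps and clusters of the initial sample then persist at the scale of the kernel. We therefore ask: *what does (3) minimize when each window contains only a bounded number of particles on average?*

### 1.1 Contributions

- In Section 2.2, we identify the limit of (3) whenever $\varepsilon\to0$ and $N\varepsilon^d\to\lambda\in[0,\infty]$, without assuming convexity of $F$.
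- In Section 2.3, we find the energy that the system minimizes for convex $F$. It is the same for both kernelizations. This yields a necessary and sufficient condition for consistency.
- In Section 2.4, we determine the logarithmic asymptotics of the bias as $\lambda\to\infty$, including the constant.

All proofs are in the appendices.

## 2 MAIN RESULTS

### 2.1 Preliminaries

Let $K$ be the standard Gaussian density on $\mathbb R^d$ and $K_\varepsilon=\varepsilon^{-d}K(\cdot/\varepsilon)$. We have $K=\xi*\xi$ with $\xi$ Gaussian, and all convolutions are taken in $\mathbb R^d$. We write $|v|$ for the mass of a nonnegative measure, $|S|$ for the volume of a set, and $B_r$ for the ball $B(0,r)$. Absolutely continuous measures are identified with their densities. A Poisson process of intensity $s\ge0$ on $\mathbb R^d$ is denoted by $\Pi_s$.

**Assumption 1.**

1. The flat derivative $\frac{\delta F}{\delta\mu}(m,x)$ is bounded, and Lipschitz in $(m,x)$ for the distance $\mathcal W_1$ on measures.
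2. $U$ is Lipschitz.
3. $\mu_0$ has a density on $\mathcal X$ that is bounded above and away from zero.
4. $\varepsilon=\varepsilon_N\to0$ and $N\varepsilon^d\to\lambda\in[0,\infty]$.

This assumption is in force throughout. We set $b(m,x)=\frac{\delta F}{\delta\mu}(m,x)+\sigma U(x)$. For a function $\varphi$ and a nonzero finite measure $\rho$ on $\mathcal X$, we set $\Phi(\varphi,\rho)=e^\varphi\rho/\int e^\varphi d\rho$.

### 2.2 The cell problem and the homogenized flow

At scale $\varepsilon$, the entropic part of $a_\varepsilon$ becomes
$$A[v]=\log K*v+\theta\Big(K*\frac{v}{K*v}-1\Big).$$

**Definition 2.1.** A nonzero measure $\omega$ on $\mathbb R^d$ is *admissible* if its growth constant $\sup_{r>0}\omega(B_r)/(1+r)^{d+1}$ is finite and $\inf_{y\in\operatorname{supp}\omega}\omega(B(y,1))>0$.

**Lemma 2.2.** *For admissible $\omega$, the cell problem*
$$\partial_tu_t=-A[e^{u_t}\omega],\qquad u_0=0,\tag{4}$$
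*has a unique continuous solution $u^\omega$ on $[0,\infty)\times\mathbb R^d$ such that, for each $T$, $|u_t^\omega(y)|\le C_T\log(2+|y|)$ for $t\le T$ and $y\in\operatorname{supp}\omega$.*

The measure $\delta_0+\Pi_s$ is almost surely admissible. Define $G_t(s)=\mathbb E\exp u_t^{\delta_0+\Pi_s}(0)$ and, on $\mathcal X$,
$$\rho_t=\mu_0\,G_t(\lambda\mu_0)\quad\text{if }\lambda<\infty,\qquad\rho_t=\mu_0^{\,e^{-t}}\quad\text{if }\lambda=\infty.$$
The *homogenized flow* is
$$\mu^\lambda_t=\Phi(\varphi_t,\rho_{\sigma t}),\qquad\partial_t\varphi_t=-\sigma\varphi_t-b(\mu^\lambda_t,\cdot),\qquad\varphi_0=0.\tag{5}$$
This is an ODE in $C(\mathcal X)$ with a globally Lipschitz right-hand side, so it is well posed. Differentiating $\log\mu_t^\infty$ shows that $\mu^\infty$ is the Fisher–Rao flow (2).

**Theorem 2.3.** *For every $T<\infty$,*
$$\lim_{N\to\infty}\mathbb E\sup_{t\le T}\mathcal W_1(\mu^N_t,\mu^\lambda_t)=0.$$

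If $\mu_0$ is uniform, then $\rho_t$ is constant in space and cancels in (5). In that case (3) converges to (2) for every sequence $\varepsilon_N\to0$.

### 2.3 The effective optimization problem

For finite signed measures, let $\langle v,v'\rangle=\iint K(y-z)\,v(dy)v'(dz)$ and $\|v\|^2=\langle v,v\rangle=\int(\xi*v)^2$. The *capacity* of a finite set $S$ is
$$\operatorname{cap}(S)=\max\{2|v|-\|v\|^2:\ v\ge0\text{ supported on }S\}.$$

**Proposition 2.4.** *For every $s>0$, the limit $M(s)=\lim_{L\to\infty}L^{-d}\,\mathbb E\operatorname{cap}(\Pi_s\cap[0,L]^d)$ exists.*

Define probability measures on $\mathcal X$ by
$$\pi_0\propto\pi\mu_0,\qquad\pi_\lambda\propto\pi\,M(\lambda\mu_0)\quad(0<\lambda<\infty),\qquad\pi_\infty=\pi.$$

**Theorem 2.5.** *Let $F$ be convex. Then $F+\sigma\operatorname{KL}(\cdot|\pi_\lambda)$ has a unique minimizer $m^\lambda$, and $\mathcal W_1(\mu_t^\lambda,m^\lambda)\to0$ as $t\to\infty$. Moreover,*
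$$\lim_{N\to\infty}\mathbb E\sup_{0\le t<T_N}\mathcal W_1(\mu^N_t,\mu^\lambda_t)=0$$
*whenever $T_N\varepsilon^2\to0$. If $\theta=1$ or $F$ is affine, this also holds with $T_N=\infty$.*

The minimizer of the original problem (1) is $m^\infty$.

**Corollary 2.6.** *Let $F$ be convex. The following are equivalent:*

1. *$\mu_t^\lambda=\mu_t^\infty$ for all $t$;*
2. *$m^\lambda=m^\infty$;*
3. *$\lambda=\infty$ or $\mu_0$ is uniform on $\mathcal X$.*

### 2.4 The size of the bias

Let $\mathcal B_R$ be the set of real continuous integrable functions $f$ on $\mathbb R^d$ whose Fourier transform $\hat f(k)=\int f(x)e^{-ik\cdot x}dx$ vanishes for $|k|>R$. Set
$$\beta_d=\inf\Big\{|\{f<0\}|:\ f\in\mathcal B_1,\ \int f<0\Big\},$$
$$\gamma_d=\min_{R>0}\Big(\frac{\beta_d}{R^{d}}+\frac{R^2}2\Big)=\frac{d+2}{2d}(d\beta_d)^{2/(d+2)}.$$
In the next theorem and its proof, $\pi$ denotes the usual number.

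**Theorem 2.7.**

1. *$M$ is strictly increasing and takes values in $(0,1)$.*
2. *$(2\pi)^d\le\beta_d\le|B_{2j}|$, where $j$ is the first positive zero of the Bessel function $J_{d/2-1}$. In particular, $\beta_1=2\pi$ and $\gamma_1=\frac32(2\pi)^{2/3}$.*
3. *As $s\to\infty$,*
$$1-M(s)=\exp\big(-(\gamma_d+o(1))\,s^{2/(d+2)}\big).$$

The two terms in $\gamma_d$ have the following meaning. A gap of volume about $\beta_dR^{-d}$ and of suitable shape occurs with probability about $\exp(-s\beta_dR^{-d})$. It prevents nonnegative weights from reproducing Lebesgue measure at frequencies up to $R$, and the kernel damps this defect by $e^{-R^2/2}$.

**Corollary 2.8.** *Let $F$ be convex, let $\mu_0$ be non-uniform, and put $\underline\mu=\operatorname{ess\,inf}_{\mathcal X}\mu_0$. As $\lambda\to\infty$,*
$$\|m^\lambda-m^\infty\|_{L^1}=\exp\big(-(\gamma_d+o(1))(\lambda\underline\mu)^{2/(d+2)}\big).$$

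**Remark 2.9.** We do not obtain rates in $N$, and we do not evaluate $\beta_d$ for $d\ge2$. For $\theta=0$ and non-affine $F$, we do not know whether Theorem 2.5 holds beyond times $o(\varepsilon^{-2})$.

### 2.5 Discussion of related results in the literature

Lazić et al. (2026) study propagation of chaos at fixed $\varepsilon$ on finite time intervals. Separately, for $\theta=1$, they show that minimizers of the kernelized energy over all of $\mathcal P(\mathcal X)$ converge along subsequences as $\varepsilon\to0$. They allow more general kernels and use $\mathcal W_2$ in the Lipschitz condition on $F$. Lu et al. (2023) treat $\varepsilon\to0$ for smooth positive densities on the torus with $F=0$, including the long-time states. Neither order of limits detects $M$. The exponential convergence argument in Appendix B.2 follows the Polyak–Łojasiewicz approach of Liu et al. (2023).

For moving particles, it has been known since Oelschläger (1990) that the limit equation can change when the interaction range is the interparticle distance. Our passage from local Poisson limits to a law of large numbers follows Penrose and Yukich (2003). Quadratic Lyapunov functions are classical for symmetric competition models (MacArthur, 1970). We show that one such function serves both logarithmic rates in (3).

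The quantity $\operatorname{cap}(S)$ is the maximum diversity of Leinster and Meckes (2016), who prove that diversities of all orders have the same maximum. Their theorem explains why a quadratic capacity can govern a logarithmic entropy, and inequality (B.7) below is a weighted version of one of its cases.

The exponent in Theorem 2.7 comes from the same type of balance as in Donsker and Varadhan (1975). The upper bound on $\beta_d$ is the classical one from Logan's problem, for which see Gorbachev et al. (2020). A periodic analogue of $\beta_1$ was determined by Babenko (1984). Finally, $1-M(s)$ is the squared error per unit volume of optimal nonnegative kernel quadrature on $\Pi_s$. Upper bounds for positive quadrature on random nodes appear in Neumayer et al. (2026). We know of no earlier sharp asymptotics in the infinite-volume setting.

## A HOMOGENIZATION ON FINITE TIME INTERVALS

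By rescaling time and $F$, we take $\sigma=1$ in all proofs. Constants $c,C>0$ may change from line to line and never depend on $N$.

### A.1 The cell problem

A *cell* is a cube $Q=z+[0,1)^d$ with $z\in\mathbb Z^d$. For a nonzero measure $v$ of polynomial growth, we always write $q=K*v$. Since $q\ge c\,v(Q)$ on $Q$,
$$(v/q)(Q)\le C,\qquad0\le K*(v/q)\le C_0,\qquad|A[v]-\log q|\le C,\tag{A.1}$$
with constants depending only on $d$.

Suppose that $v_t$ has a fixed finite support and that its weights satisfy
$$\partial_t\log v_t=-A[v_t]-\eta_t,\qquad|\eta_t|\le C.\tag{A.2}$$
Then $\partial_t\log v_t(Q)\le C-\log v_t(Q)$ for each occupied cell, and hence
$$v_t(Q)\le\max(v_0(Q),C)\qquad\text{for all }t\ge0.\tag{A.3}$$
We also use $A[cv]=A[v]+\log c$ and, with $Ph=K*(hv)/q$,
$$\frac d{ds}A[e^{sh}v]\Big|_{s=0}=Ph+\theta K*\big((h-Ph)v/q\big).\tag{A.4}$$

**Lemma A.1.** *Let $v^j$ be finitely supported solutions of (A.2). Suppose that the $\eta^j$ are uniformly bounded and tend to zero uniformly on bounded sets. Suppose also that the $v_0^j$ have bounded growth constants and converge vaguely to an admissible $\omega$. Then $u^j_t:=-\int_0^tA[v^j_s]\,ds$ converges to $u^\omega_t$, locally uniformly in time and space.*

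*Proof of Lemmas 2.2 and A.1.* Fix $T$, and let the constants depend on it.

**Step 1: Compactness.** We have $v^j_t=e^{u^j_t+r^j_t}v^j_0$, where $r^j$ is uniformly bounded and tends to zero uniformly on bounded sets. By (A.3), $K*v^j_t$ grows at most polynomially, so $u^j_t(y)\ge-C\log(2+|y|)$. It follows that
$$K*v^j_t\ge c\,K*\big((2+|\cdot|)^{-C}v^j_0\big),$$
which is locally bounded away from zero for large $j$. The gradients of $K*v^j_t$ and $K*(v^j_t/K*v^j_t)$ are locally bounded by (A.3) and (A.1). Thus the $u^j$ are locally bounded and locally equi-Lipschitz.

Let $u$ be a subsequential limit. Then $v^j_t\to e^{u_t}\omega$ vaguely. The bounds (A.1) and (A.3) control the tails of both convolutions, so $u$ solves (4). It inherits the logarithmic lower bound. Admissibility then gives $K*(e^{u_t}\omega)(y)\ge c(2+|y|)^{-C}$ on $\operatorname{supp}\omega$, which yields the upper bound.

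Every admissible measure is a vague limit of finitely supported measures with bounded growth constants. For these, (A.2) with $\eta=0$ is a globally Lipschitz ODE in the log-weights, by (A.4). This proves existence.

**Step 2: Uniqueness.** Let $u,u'$ be two solutions, and set $h=u-u'$ and
$$e_t(r)=\sup\{|h_t(y)|:y\in\operatorname{supp}\omega,\ |y|\le r\}.$$
Apply (A.4) along $v=e^{u'+sh}\omega$, $0\le s\le1$. The measures $v$ and $|h|v$ have polynomial growth, and so does $1/q$ on $\operatorname{supp}\omega$. Cutting each convolution at distance $\sqrt R$ and using (A.1) gives, for large $R$ and $r\le R$,
$$e_t(r)\le C\int_0^te_s(r+2\sqrt R)\,ds+CR^Ce^{-R/4}.$$
After $k=\lfloor\sqrt R/4\rfloor$ iterations,
$$e_t(R/2)\le C\frac{(CT)^k}{k!}\log R+CR^Ce^{-R/4},$$
which tends to zero as $R\to\infty$. Hence $u=u'$ on $\operatorname{supp}\omega$, and then everywhere by (4). Uniqueness also gives convergence of the whole sequence in Step 1. ∎

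Direct substitution shows that $u^{c\,dy}_t=(e^{-t}-1)\log c$. For $\omega=\delta_0+\Pi_s$, we have $\partial_tu_t(0)\le1-\log K(0)-u_t(0)$. Thus $G_t(s)$ is bounded uniformly in $t$ and $s$, and $t\mapsto\rho_t$ is continuous in $L^1$ with positive mass.

### A.2 Separation of scales

Put $\kappa=1$ if $\lambda<\infty$ and $\kappa=(N\varepsilon^d)^{-1}$ if $\lambda=\infty$. Set
$$n=\kappa N,\qquad Y^i=X^i/\varepsilon,\qquad\omega_N=\kappa\sum_i\delta_{Y^i}.$$
We call $\{Y^i\}$ the *cloud*. It meets at most $Cn$ cells. For a measure $v$ on the cloud, let $\bar v=n^{-1}\sum_iv(\{Y^i\})\delta_{X^i}$. We write $\|\cdot\|_*$ for the dual bounded-Lipschitz norm on $\mathcal X$.

Binomial moment bounds give $\mathbb E\sum_Q\omega_N(Q)^3\le Cn$. To prove convergence in probability, we may therefore restrict deterministic estimates to the event $\sum_Q\omega_N(Q)^3\le\Gamma n$, allow constants to depend on $\Gamma$, and send $\Gamma\to\infty$ last.

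Put $\tilde K=\sqrt K$. On this event, Hölder's inequality gives
$$\int(1+\tilde K*v')(1+\tilde K*v'')\,dv\le Cn\tag{A.5}$$
for all measures $v,v',v''$ on the cloud whose cell masses are at most $C(1+\omega_N(Q))$.

Let $\varphi^N$ solve $\partial_t\varphi^N_t=-\varphi^N_t-b(\mu^N_t,\cdot)$ with $\varphi^N_0=0$. Choose $L_b$ bounding the supremum norm and the Lipschitz constant of every $b(m,\cdot)$. Let $\mathcal K\subset C(\mathcal X)$ be the compact convex set of functions for which both are at most $L_b$. Then $\varphi_t^N,\varphi_t\in\mathcal K$ for all $t$.

Since $A[cv]=A[v]+\log c$, solving a scalar linear ODE for $\log c_t$ gives $c_t>0$, with $c_0=1$, such that $p_t=c_t\kappa\sum_iw^i_t\delta_{Y^i}$ satisfies
$$\partial_t\log p_t=-A[p_t]-b(\mu^N_t,\varepsilon\,\cdot).\tag{A.6}$$
Set $\psi_t=\varphi^N_t(\varepsilon\,\cdot)$ and $v_t=e^{-\psi_t}p_t$. We obtain the exact factorization
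$$\mu^N_t=\Phi(\varphi^N_t,\bar v_t).\tag{A.7}$$

**Lemma A.2.** *The measure $v_t$ solves (A.2) with $v_0=\omega_N$ and $\int\eta_t^2\,dv_t\le C\varepsilon^2n$. For every subset $S$ of the cloud,*
$$v_t(S)\le Cn\,(\omega_N(S)/n)^{e^{-t}}.\tag{A.8}$$

*Proof.* By (A.6), the equation holds with $\eta=A[e^\psi v]-A[v]-\psi$. Let
$$\zeta(y)=\frac1{q(y)}\int\min(1,\varepsilon|y-z|)K(y-z)\,v(dz)\le1.$$
Integrating (A.4) along $e^{s\psi}v$, which is comparable to $v$, gives $|\eta|\le C\zeta+CK*(\zeta v/q)\le C$. By Cauchy–Schwarz and (A.1),
$$\int\big(K*(\zeta v/q)\big)^2dv\le C_0\int\zeta^2dv\le C_0\varepsilon^2\iint|y-z|^2K(y-z)\,\frac{v(dy)}{q(y)}\,v(dz)\le C\varepsilon^2|v|.$$
Next, $\int dv/q\le Cn$ by (A.1). Jensen's inequality therefore gives
$$\partial_t\log v(S)\le C+\frac1{v(S)}\int_S\log\frac1q\,dv\le C-\log\frac{v(S)}n.$$
This proves (A.8), and in particular $|v_t|\le Cn$. ∎

**Proposition A.3.** *For every $T$, $\sup_{t\le T}\|\bar v_t-\rho_t\|_*\to0$ in probability.*

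*Proof.* Fix $t$ and put $Z_i=v_t(\{Y^i\})/\kappa$. Let $\omega^x=\delta_0+\Pi_{\lambda\mu_0(x)}$ if $\lambda<\infty$, and $\omega^x=\mu_0(x)\,dy$ if $\lambda=\infty$.

Condition on $X^1=x$ and $X^2=x'$, where $x\ne x'$ are Lebesgue points of $\mu_0$ extended by zero. The translates of $\omega_N$ centred at $Y^1$ and $Y^2$ converge jointly in law to independent copies of $\omega^x$ and $\omega^{x'}$. This is the Poisson limit theorem when $\lambda<\infty$, and follows from Chebyshev's inequality when $\lambda=\infty$. The expected mass of $B_r$ under either translate is at most $C(1+r)^d$. Summing over dyadic radii shows that the growth constants are tight.

By (A.6), the measure $e^{-\varphi^N_t(x)}p_t$, centred at $Y^1$, solves (A.2) with forcing
$$b(\mu^N_t,x+\varepsilon y)-b(\mu^N_t,x)=O(\min(1,\varepsilon|y|)).$$
Its atom at the origin has mass $\kappa Z_1$. The same holds at $Y^2$. Apply Skorokhod's representation along subsequences, to the translates together with their growth constants, and then Lemma A.1. It follows that $(X^1,Z_1)$ and $(X^2,Z_2)$ converge jointly in law to independent copies of $(X,\exp u^{\omega^X}_t(0))$, where $X\sim\mu_0$.

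For continuous $g$ and fixed $L$, the first two moments now show that $N^{-1}\sum_ig(X^i)\min(Z_i,L)$ converges in probability to the corresponding expectation. The set $S=\{Y^i:Z_i>L\}$ has $\omega_N(S)\le Cn/L$, so (A.8) removes the truncation. Hence $\int g\,d\bar v_t\to\int g\rho_t$ in probability.

The bounded-Lipschitz unit ball is compact in $C(\mathcal X)$, which gives convergence in $\|\cdot\|_*$. Finally, (A.5) gives $\|\partial_t\bar v_t\|_*\le Cn^{-1}\int(1+q+1/q)\,dv_t\le C$, so the convergence is uniform on $[0,T]$. ∎

*Proof of Theorem 2.3.* For $\varphi,\varphi'\in\mathcal K$,
$$\mathcal W_1(\Phi(\varphi,\rho),\Phi(\varphi',\rho'))\le C\|\varphi-\varphi'\|_\infty+C\|\rho-\rho'\|_*/|\rho'|.\tag{A.9}$$
By (5), (A.7) and Grönwall's lemma,
$$\sup_{t\le T}\mathcal W_1(\mu^N_t,\mu^\lambda_t)\le C_T\sup_{t\le T}\|\bar v_t-\rho_t\|_*.$$
Proposition A.3 gives convergence in probability. This suffices because $\mathcal W_1$ is bounded on $\mathcal P(\mathcal X)$. ∎

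## B LONG-TIME BEHAVIOUR

We call random variables $R_{N,T}$ *negligible* if $\lim_{T\to\infty}\limsup_{N\to\infty}\mathbb P(|R_{N,T}|>\delta)=0$ for every $\delta>0$. We may assume that $T_N\to\infty$.

### B.1 Relaxation to the equilibrium measure

Let $E(v)=\|v\|^2-2|v|$. The *equilibrium measure* $v^*$ of a finite set is the minimizer of $E$ among nonnegative measures on that set. The optimality conditions state that $K*v^*\ge1$ on the set, with equality on $\operatorname{supp}v^*$. Hence the capacity equals $|v^*|=\|v^*\|^2$, and (A.1) gives $v^*(Q)\le C$.

Let $v^*$ be the equilibrium measure of the cloud. For $v\ge0$ on the cloud,
$$\Delta(v):=E(v)-E(v^*)=\|v-v^*\|^2+2\int(K*v^*-1)\,dv,\tag{B.1}$$
and both terms are nonnegative.

For $g$ in the bounded-Lipschitz unit ball, put $g_\varepsilon=g(\varepsilon\,\cdot)$. On the cloud, $K*(g_\varepsilon v^*)=g_\varepsilon K*v^*+O(\varepsilon)$. Thus, if $|v|\le Cn$,
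$$\int g_\varepsilon\,d(v-v^*)=\langle g_\varepsilon v^*,v-v^*\rangle-\int g_\varepsilon(K*v^*-1)\,dv+O(\varepsilon n).$$
Since $\|g_\varepsilon v^*\|^2\le\|v^*\|^2\le Cn$, we obtain
$$\|\bar v-\bar v^*\|_*\le C\big(\sqrt{\Delta(v)/n}+\Delta(v)/n+\varepsilon\big).\tag{B.2}$$

**Lemma B.1.** *For every $\delta>0$ there is $C_\delta$ such that, for every nonzero finite $v\ge0$,*
$$A[v]\le(1+\theta)(q-1)+\delta(1+\tilde K*v)+C_\delta K*\big((1-q)_+v\big).$$

*Proof.* For $\theta=0$, use $\log q\le q-1$. Let $\theta=1$, fix $y$, and put $q_0=e^{-C_0-1}$. If $q(y)\le q_0$, then $A[v](y)\le-2\le2(q(y)-1)$.

Otherwise, we use
$$A[v](y)-2(q(y)-1)\le J:=K*\big((1-q)_+v/q\big)(y)\le C_0.$$
By (A.1), there is $R=R(\delta)$ such that points outside $B(y,R)$ contribute at most $\delta$ to $J$. Put $\delta'=\delta q_0/(2C_0)$. Treating large and bounded $|y-x|$ separately, we find $C'$ such that
$$K(y-x)\le C'K(z-x)+\delta'\tilde K(y-x)\qquad\text{for all }x\text{ and all }z\in B(y,R).$$
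Thus $q_0\le C'q(z)+\delta'\tilde K*v(y)$ on $B(y,R)$. If $\delta'\tilde K*v(y)\ge q_0/2$, then $J\le C_0\le\delta\tilde K*v(y)$. If not, then $q\ge q_0/(2C')$ on $B(y,R)$, and $J\le\delta+(2C'/q_0)K*((1-q)_+v)(y)$. ∎

**Proposition B.2.** *If $T_N\varepsilon^2\to0$, then $\sup_{T\le t<T_N}\Delta(v_t)/n$ is negligible. If $\theta=0$ and $F$ is affine, this also holds for $T_N=\infty$.*

*Proof.* **Step 1: Dissipation.** We have $\frac d{dt}E(v_t)=-2\int(q-1)(A[v]+\eta)\,dv$. Symmetrization gives
$$\int(q-1)\big(K*(v/q)-1\big)\,dv=\frac12\iint K(y-z)\frac{(q(y)-q(z))^2}{q(y)q(z)}\,v(dy)v(dz)\ge0.$$
Moreover, $2(q-1)(\log q+\eta)\ge(q-1)\log q-C\eta^2$. This is immediate when $|\log q|\ge2|\eta|$, and otherwise follows from $|q-1|\le C|\eta|$. With $D_t=\int(q-1)\log q\,dv_t$, Lemma A.2 and $\Delta(v_0)\le Cn$ therefore give
$$\frac d{dt}\Delta(v_t)\le-D_t+C\varepsilon^2n,\qquad\int_0^TD_t\,dt\le Cn(1+T\varepsilon^2).\tag{B.3}$$
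Since $(q-1)^2\le\max(1,q)(q-1)\log q$, (A.5) also gives
$$\int|q-1|\,dv_t\le C\sqrt{nD_t},\qquad\int(1-q)_+^2\,dv_t\le D_t.\tag{B.4}$$

**Step 2: A comparison measure.** We construct $0\le v'\le C\omega_N$ with $\Delta(v')/n\to0$ in probability. If $\lambda<\infty$, take $v'=v^*$.

If $\lambda=\infty$, take $v'=\omega_N/\mu_0(\varepsilon\,\cdot)$. Then $\mathbb E|v'|=n|\mathcal X|$ and $\mathbb E\|v'\|^2\le n|\mathcal X|+C\kappa n$. If $S_R$ is the $R$-neighbourhood of $\mathcal X/\varepsilon$, then
$$|v^*|\int_{B_R}\xi\le\int_{S_R}\xi*v^*\le\sqrt{|S_R|\,|v^*|}.$$
Compactness gives $|S_R|/n\to|\mathcal X|$ for each $R$. Hence $|v^*|\le(|\mathcal X|+o(1))n$, and so $\mathbb E\Delta(v')=o(n)$.

**Step 3: Time averaging.** Let $Z_t=dv_t/d\omega_N$. We have $(\log Z_t)_-\le\int_0^t(K*v_s+C)\,ds$. Thus (A.5) gives $\omega_N\{Z_t<\sqrt\varepsilon\}\le CTn/|\log\varepsilon|$ for $t\le T$. Consequently,
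$$\int|\eta_t|\,d\omega_N\le\varepsilon^{-1/2}\int|\eta_t|\,dv_t+\frac{CTn}{|\log\varepsilon|}=o(n)$$
for fixed $T$. Integrating Lemma B.1 against $v'$ and using (A.5) and (B.4), we get
$$(1+\theta)\int(1-q)\,dv'\le\frac d{dt}\int\log Z_t\,dv'+C\delta n+C_\delta\sqrt{nD_t}+o(n).$$
By convexity of $E$,
$$\Delta(v_t)\le\Delta(v')+2\int(q-1)\,dv_t+2\int(1-q)\,dv'.$$
Also, $Z_0=1$ and $\int\log Z_T\,dv'\le C|v_T|\le Cn$. Averaging in time with (B.3) and (B.4) gives, for $T\ge1$,
$$\frac1{nT}\int_0^T\Delta(v_t)\,dt\le C\delta+C_\delta T^{-1/2}+o(1),$$
where $o(1)\to0$ in probability as $N\to\infty$. By (B.3), $\Delta(v_t)\le\Delta(v_s)+C\varepsilon^2nT_N$ for $s\le t<T_N$. This proves the first assertion.

**Step 4: The affine case.** Here we may take $b$ independent of $m$. Extend it to a bounded Lipschitz function on $\mathbb R^d$, and put $h=e^{-b(\varepsilon\,\cdot)}$. For $\theta=0$, (A.6) reads $\partial_t\log p=-\log(K*p/h)$. Hence $E_h(p)=\|p\|^2-2\int h\,dp$ is nonincreasing along $p_t$.

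Let $v$ have cell masses at most $C(1+\omega_N(Q))$. Since $h$ is $C\varepsilon$-Lipschitz, the $L^2$ norm of $\xi*(h(v-v^*))-h\,\xi*(v-v^*)$ is at most $C\varepsilon\sqrt n$. Expanding the square gives
$$E_h(hv)-E_h(hv^*)=\int h^2\big(\xi*(v-v^*)\big)^2+2\int h^2(K*v^*-1)\,dv+O(\varepsilon n).$$
By (B.1), this lies between $c\Delta(v)-C\varepsilon n$ and $C\Delta(v)+C\varepsilon n$. Finally, $\varphi^N_t=-(1-e^{-t})b$, so $p_t/h=(1+O(e^{-t}))v_t$. Therefore
$$\Delta(v_t)\le C\Delta(v_T)+C(e^{-T}+\varepsilon)n\qquad\text{for all }t\ge T.$$
The first assertion completes the proof. ∎

### B.2 Identification of the limit

By Propositions A.3 and B.2 and by (B.2), $\rho_t$ is Cauchy in $\|\cdot\|_*$ as $t\to\infty$. Its limit $\rho_\infty$ satisfies
$$\bar v^*\to\rho_\infty\text{ in probability},\qquad\sup_{T\le t<T_N}\|\bar v_t-\rho_\infty\|_*\text{ is negligible},\tag{B.5}$$
for $T_N$ as in Proposition B.2.

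*Proof of Proposition 2.4.* Apply (B.5) with $\mathcal X=[0,1]^d$, $\mu_0=1$ and $\lambda=s$. It shows that $G_t(s)$ has a limit $G_\infty(s)$. It also shows that $L^{-d}$ times the capacity of $N$ uniform points in $[0,L]^d$ tends to $sG_\infty(s)$ in probability whenever $L\to\infty$ and $N/L^d\to s$. The capacity is at most $CL^d$. Conditioning on the number of Poisson points gives the claim, with $M(s)=sG_\infty(s)$. ∎

By dominated convergence, $\rho_\infty=M(\lambda\mu_0)/\lambda$ for $0<\lambda<\infty$. Solving (4) for $\omega=\delta_0$ gives $\rho_\infty=\mu_0/K(0)$ for $\lambda=0$, while $\rho_\infty=1$ for $\lambda=\infty$. Thus $\pi_\lambda\propto\pi\rho_\infty$ in every case. The density $\rho_\infty$ is bounded above and below by Theorem 2.7(1), whose proof does not use Theorem 2.5.

*Proof of Theorem 2.5.* **Step 1: The autonomous flow.** Up to a constant, the effective energy is
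$$V(m)=F(m)+\int U\,dm+\int\log(m/\rho_\infty)\,dm.$$
For $\varphi\in\mathcal K$, put $m=\Phi(\varphi,\rho_\infty)$ and $h=\varphi+b(m,\cdot)$. Convexity of $F$ gives, for all $m'$,
$$V(m')\ge V(m)+\int h\,d(m'-m)+\operatorname{KL}(m'|m).\tag{B.6}$$
Schauder's theorem provides $\varphi^*\in\mathcal K$ for which $h=0$. By (B.6), $m^\lambda=\Phi(\varphi^*,\rho_\infty)$ is the unique minimizer, and $\operatorname{KL}(m'|m^\lambda)\le V(m')-V(m^\lambda)$.

For general $\varphi\in\mathcal K$, minimizing (B.6) over $m'$ and using $|h|\le2L_b$ gives
$$V(m)-V(m^\lambda)\le\int h\,dm+\log\int e^{-h}dm\le C\operatorname{Var}_m(h).$$
Along the autonomous flow $\partial_t\varphi=-h$, we have $\frac d{dt}V(m)=-\operatorname{Var}_m(h)$. By Pinsker's inequality, this flow satisfies $\mathcal W_1(m_t,m^\lambda)\le Ce^{-ct}$, uniformly over initial values in $\mathcal K$.

**Step 2: Comparison.** On $[t-\tau,t]$, compare $\varphi^N$ with the autonomous flow started from $\varphi^N_{t-\tau}$. By (A.9) and Grönwall's lemma,
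$$\mathcal W_1(\mu^N_t,m^\lambda)\le Ce^{-c\tau}+Ce^{C\tau}\sup_{t-\tau\le s\le t}\|\bar v_s-\rho_\infty\|_*.$$
Since $\tau$ is arbitrary, (B.5) shows that $\sup_{T\le t<T_N}\mathcal W_1(\mu^N_t,m^\lambda)$ is negligible. The same estimate with $\rho_s$ in place of $\bar v_s$ gives $\mu^\lambda_t\to m^\lambda$. Together with Theorem 2.3, this proves everything except the case $\theta=1$, $T_N=\infty$.

**Step 3: An entropy bound on the cloud.** Let $m$ be a probability measure on $\{X^i\}$, and let $\check m$ be its image under $x\mapsto x/\varepsilon$. Put $H_N(m)=\int\log(nK*\check m)\,d\check m$. We claim that
$$H_N(m)\ge\int g\,dm-\log\Big(\int e^g\,d\bar v^*+C\varepsilon\Big),\tag{B.7}$$
uniformly over $g$ in any fixed ball of the bounded-Lipschitz norm.

Set $\nu=\check m/K*\check m$ and $h=e^{g(\varepsilon\,\cdot)/2}$. Applying $2\alpha\beta\le\alpha^2+\beta^2$ to the values of $h/K*\check m$ at two points gives $\|h\nu\|^2\le\int h^2d\nu$. Likewise, $\|hv^*\|^2\le\int h^2dv^*$. On the cloud, $K*(hv^*)\ge h-C\varepsilon$, and $|\nu|\le Cn$ by (A.1). Hence
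$$0\le\|h\nu-hv^*\|^2\le-\int h^2d\nu+\int h^2dv^*+C\varepsilon n.$$
Jensen's inequality gives $\int g\,dm-H_N(m)\le\log(n^{-1}\int h^2d\nu)$, which proves (B.7).

Put $V_N(m)=F(m)+\int U\,dm+H_N(m)$. Apply (B.7) with $g=\varphi^*+\alpha g'$, where $0<\alpha\le1$ and $g'$ ranges over the bounded-Lipschitz unit ball. We have $\log\int e^{\alpha g'}dm^\lambda\le\alpha\int g'dm^\lambda+C\alpha^2$. Convexity of $F$ and (B.5) then give
$$V_N(m)\ge V(m^\lambda)+\alpha\|m-m^\lambda\|_*-C\alpha^2-o(1),\tag{B.8}$$
where $o(1)\to0$ in probability, uniformly in $m$.

**Step 4: All times for $\theta=1$.** In this case $a_\varepsilon$ is the flat derivative of $V_N$, so $V_N(\mu^N_t)$ is nonincreasing. By (B.3), there is $\tau\in[T,2T]$ with $D_\tau\le Cn(T^{-1}+\varepsilon^2)$. By Step 2 and (B.5) with $T_N=1/\varepsilon$, both $\|\mu^N_\tau-m^\lambda\|_*$ and $\|\bar v_\tau-\rho_\infty\|_*$ are negligible.

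With $\zeta$ as in Lemma A.2, we have $\log K*(e^\psi v)\le\psi+|q-1|+C\zeta$ on the cloud. By (A.7) and (B.4), the following holds up to negligible errors:
$$H_N(\mu^N_\tau)\le\int\varphi^N_\tau\,dm^\lambda-\log\int e^{\varphi^N_\tau}\rho_\infty\le\int\log(m^\lambda/\rho_\infty)\,dm^\lambda.$$
The last inequality is the Gibbs variational principle. Thus $\sup_{t\ge2T}V_N(\mu^N_t)$ exceeds $V(m^\lambda)$ by at most a negligible amount. Since $\alpha$ in (B.8) is arbitrary, $\sup_{t\ge2T}\|\mu^N_t-m^\lambda\|_*$ is negligible. Theorem 2.3 completes the proof. ∎

*Proof of Corollary 2.6.* The implication (3)⇒(1) follows from (5), and (1)⇒(2) follows from Theorem 2.5. We have $m^\lambda\propto\rho_\infty e^{-b(m^\lambda,\cdot)}$ and $m^\infty\propto e^{-b(m^\infty,\cdot)}$. Hence (2) forces $\rho_\infty$ to be constant almost everywhere. Strict monotonicity of $M$ then gives (3). ∎

## C THE CAPACITY OF A DENSE POISSON CLOUD

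Let $\Lambda=[0,L]^d$, and let $v^*$ now be the equilibrium measure of $\Pi_s\cap\Lambda$. Set $w=v^*-\mathbf 1_\Lambda\,dx$ and $\Psi=K*w$. Then
$$|\Psi|\le C,\qquad\Psi\ge0\text{ on }\Pi_s\cap\Lambda,\qquad\|w\|^2=(2\pi)^{-d}\int|\hat w(k)|^2e^{-|k|^2/2}dk.$$
Fix an even Schwartz function $\chi\ge0$ in $\mathcal B_1$ with integral one.

Since $v^*$ has bounded cell masses, both $\|w\|^2$ and $-\int_\Lambda\chi*\Psi$ equal $|\Lambda|-|v^*|+o(L^d)$, uniformly in the configuration. Thus
$$1-M(s)=\lim_{L\to\infty}L^{-d}\,\mathbb E\|w\|^2=-\lim_{L\to\infty}L^{-d}\,\mathbb E\int_\Lambda\chi*\Psi.\tag{C.1}$$

### C.1 Monotonicity and the lower bound

*Proof of Theorem 2.7(2).* Let $f\in\mathcal B_1$ with $\int f<0$. Since $\hat f$ vanishes on $\mathbb Z^d\setminus\{0\}$, we have $\sum_{z\in\mathbb Z^d}f(x+2\pi z)=(2\pi)^{-d}\int f<0$ for almost every $x$. Hence $|\{f<0\}|\ge(2\pi)^d$.

The first Dirichlet eigenvalue of $B_{1/2}$ is $(2j)^2$. So for $r>2j$ there is a real even $g$ with $\hat g\in C_c^\infty(B_{1/2})$ and $\int|x|^2g^2<r^2\int g^2$. The function
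$$f_\circ=(|x|^2-r^2)g^2\in\mathcal B_1\tag{C.2}$$
has negative integral and is nonnegative outside $B_r$. Hence $\beta_d\le|B_{2j}|$. For $d=1$, we have $j=\pi/2$. ∎

*Proof of Theorem 2.7(1) and of the lower bound in (3).* Let $s\ge0$, and add to $\Pi_s$ an independent Poisson process of intensity $s'>0$. Let $\iota$ be the counting measure of the added points in $\Lambda$ that have no other point of either process within distance $R$. For a large $R$ depending only on $d$, we have $K*v^*\le1/2$ at these points and $\|\iota\|^2\le C|\iota|$. Testing with $v^*+\alpha\iota$ increases the capacity by at least $(\alpha-C\alpha^2)|\iota|$. For a small fixed $\alpha$, this gives
$$M(s+s')-M(s)\ge c\,s'e^{-(s+s')|B_R|}>0,$$
where $M(0)=0$.

Next, fix $f\in\mathcal B_1$ with $\int f<0$. For any $R>0$, set $J(z)=\int f(R(y-z))\,w(dy)$. By Plancherel's theorem,
$$\int J^2\le R^{-2d}\|f\|_{L^1}^2e^{R^2/2}\|w\|^2.$$
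The set $z+R^{-1}\{f<0\}$ misses $\Pi_s$ with probability $\exp(-sR^{-d}|\{f<0\}|)$. On this event, $J(z)\ge\frac12R^{-d}|\int f|$, provided that $L$ is large and $z\in\Lambda$ is at distance at least $\sqrt L$ from $\partial\Lambda$. Taking expectations and using (C.1),
$$1-M(s)\ge c_f\exp\big(-sR^{-d}|\{f<0\}|-R^2/2\big).$$
In particular, $M(s)<1$. Optimizing first in $R$ and then in $f$ gives
$$\liminf_{s\to\infty}s^{-2/(d+2)}\log(1-M(s))\ge-\gamma_d.\qquad∎$$

### C.2 The upper bound

The next lemma shows that only gaps of local volume close to $\beta_d$ or larger can obstruct positivity.

**Lemma C.1.** *For every $0<\beta<\beta_d$, there are $r_0,r_1>0$ with the following property. Let $S\subset\mathbb R^d$. Suppose that, in every ball of radius $r_1$, the cubes of the grid $r_0\mathbb Z^d$ that lie in the ball and miss $S$ have total volume at most $\beta$. Then every $f\in\mathcal B_1$ that is nonnegative on $S$ satisfies $\int f\ge0$.*

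*Proof.* We use the standard bound $\|f\|_\infty+\|\nabla f\|_\infty\le C_R\|f\|_{L^1}$ on $\mathcal B_R$.

**Step 1: Stability of $\beta_d$.** We claim that if $f_i\in\mathcal B_1$, $\|f_i\|_{L^1}=1$ and $\limsup_i\int f_i\le0$, then $\liminf_i|\{f_i<0\}|\ge\beta_d$.

Suppose instead that $|\{f_i<0\}|\le\beta'<\beta_d$ along a subsequence. Since $\int(f_i)_-\ge1/3$ eventually, we may translate so that $f_i(0)\le-c$. A further subsequence converges locally uniformly to a nonzero bounded function $f_\infty$ with compact spectrum. This function is real analytic, so its zero set is null.

Take $f_\circ$ and $r$ from (C.2). For fixed $\delta>0$ and large $i$, the function $f_i+\delta f_\circ$ has negative integral. Its negative set lies in
$$\{f_i<0\}\cup\{x\in B_r:|f_\infty(x)|\le C\delta\}.$$
For small $\delta$, this set has volume less than $\beta_d$, a contradiction.

**Step 2: Localization.** Suppose that the lemma fails for each pair $(r_0,r_1)=(1/i,i)$, with a set $S_i$ and a function $f_i$. Choose $\alpha>0$ with $(1+\alpha)^d\beta<\beta_d$. Put $\chi_\alpha=\alpha^d\chi(\alpha\,\cdot)$ and $m_1=\int|x|\chi_\alpha$. For $\delta>0$,
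$$\iint\Big(f_i(y+x)+\delta(|x|-m_1)|f_i(y+x)|\Big)\chi_\alpha(x)\,dx\,dy=\int f_i<0.$$
So the inner integral is negative at some $y_i$. Normalize $f_i(y_i+\cdot)\chi_\alpha$ in $L^1$ to obtain $g_i\in\mathcal B_{1+\alpha}$. Then
$$\int g_i\le\delta m_1,\qquad\int|x||g_i|\le m_1+1/\delta.$$
A subsequence converges locally uniformly and in $L^1$ to some $g^\delta\in\mathcal B_{1+\alpha}$, with $\|g^\delta\|_{L^1}=1$ and $\int g^\delta\le\delta m_1$.

Take a compact subset of $\{g^\delta<0\}$. For large $i$, its translate by $y_i$ is covered by grid cubes in $B(y_i,i)$ on which $f_i<0$. These cubes miss $S_i$, so $|\{g^\delta<0\}|\le\beta$. Dilating $g^\delta$ into $\mathcal B_1$ and letting $\delta\to0$ contradicts Step 1. ∎

*Proof of the upper bound in Theorem 2.7(3).* Fix $0<\beta<\beta_d$, and let $\ell\ge1$ and $R\ge3$.

**Step 1: Good points.** Call $z$ *$R$-good* if the set $R\big((\Pi_s-z)\cup B_\ell^c\big)$ satisfies the hypothesis of Lemma C.1. If $z$ is not $R$-good, then some union of grid cubes in $B_{R\ell}$, of diameter at most $2r_1$ and volume greater than $\beta$, misses a Poisson process of intensity $sR^{-d}$. There are at most $C(R\ell)^d$ such unions, so
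$$\mathbb P(z\text{ is not }R\text{-good})\le C(R\ell)^de^{-\beta sR^{-d}}.\tag{C.3}$$

**Step 2: A pointwise estimate.** Define $\Psi_R$ by multiplying $\hat\Psi$ by the convolution of $\mathbf 1_{B_{R-3/2}}$ with a fixed smooth even probability density supported in $B_{1/2}$. Then $\Psi_R$ has spectrum in $\overline{B_{R-1}}$, $|\Psi_R|\le C_1R^d$, and $\chi*\Psi_R=\chi*\Psi$. Put $h_R(z)=\sup_{B(z,\ell)}|\Psi-\Psi_R|$.

Suppose that $B(z,\ell)\subset\Lambda$, and let $p\ge1$ be an integer. The function
$$x\mapsto\chi(x-z)\Big(\Psi_R(x)+h_R(z)+C_1R^d\big(|x-z|/\ell\big)^{2p}\Big)$$
belongs to $\mathcal B_R$. It is nonnegative on $\Pi_s\cap B(z,\ell)$ and outside $B(z,\ell)$. If $z$ is $R$-good, Lemma C.1 therefore gives
$$-\chi*\Psi(z)\le h_R(z)+C_pR^d\ell^{-2p}.\tag{C.4}$$
By the Sobolev embedding on unit balls and Plancherel's theorem,
$$\int h_R^2\le C\ell^d\|\Psi-\Psi_R\|_{H^d}^2\le C\ell^dR^{2d}e^{-(R-2)^2/2}\|w\|^2.\tag{C.5}$$

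**Step 3: Summation over scales.** Put $\Sigma=s^{2/(d+2)}$ and fix $\delta>0$. Choose integers $I$ and $p$ with $(I\delta)^2/2\ge\gamma_d$ and $2p\delta>\gamma_d$. Set $\ell=e^{\delta\Sigma}$ and $R_i=i\delta\sqrt\Sigma$ for $1\le i\le I$.

Let $i(z)$ be the largest $i$ for which $z$ is $R_i$-good, and let $i(z)=0$ if there is none. By (C.3), the probabilities $P_i=\mathbb P(i(z)=i)$ satisfy
$$P_i\le\exp\big(-\Sigma\,[\beta((i+1)\delta)^{-d}-d\delta-o(1)]\big)\qquad(0\le i<I)$$
as $s\to\infty$.

On $\{i(z)=i\}$ with $i\ge1$, use (C.4) and (C.5) with $R=R_i$. On $\{i(z)=0\}$, use $\int(\chi*\Psi)^2\le\|w\|^2$. Integrate over $z\in\Lambda$, take expectations, apply Cauchy–Schwarz, and let $L\to\infty$. The boundary strip of width $\ell$ contributes nothing in this limit. By (C.1), for large $s$,
$$1-M(s)\le\sqrt{1-M(s)}\,\sum_{i=0}^I\sqrt{P_i}\,\exp\Big(-\frac\Sigma2\Big[\frac{(i\delta)^2}2-d\delta-o(1)\Big]\Big)+e^{-\gamma_d\Sigma}.$$
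An inequality $x\le a\sqrt x+e$ between nonnegative numbers implies $x\le a^2+2e$. Using $P_I\le1$, we obtain
$$\liminf_{s\to\infty}\frac{-\log(1-M(s))}\Sigma\ge\min\Big\{\gamma_d,\ \inf_{x\ge0}\Big(\frac{x^2}2+\frac\beta{(x+\delta)^d}\Big)\Big\}-2d\delta.$$
Letting $\delta\to0$ and $\beta\uparrow\beta_d$ finishes the proof. ∎

*Proof of Corollary 2.8.* Put $r=\log M(\lambda\mu_0)$. The equations for the two minimizers give, for some constant $c_\lambda$,
$$\log(m^\lambda/m^\infty)=r-c_\lambda-\big(b(m^\lambda,\cdot)-b(m^\infty,\cdot)\big).\tag{C.6}$$
Integrate against $m^\lambda-m^\infty$. Convexity of $F$ and Pinsker's inequality yield
$$\|m^\lambda-m^\infty\|_{L^1}\le\|r\|_\infty\le|\log M(\lambda\underline\mu)|.$$

For $\lambda\ge1$, both densities are bounded above and below uniformly in $\lambda$. Thus (C.6) also gives $\|r-c_\lambda\|_{L^1}\le C\|m^\lambda-m^\infty\|_{L^1}$. Since $\mu_0$ is non-uniform, the subsets $\{\mu_0\le\underline\mu+\delta\}$ and $\{\mu_0\ge\underline\mu+2\delta\}$ of $\mathcal X$ have positive volume for every small $\delta>0$. Consequently,
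$$\|m^\lambda-m^\infty\|_{L^1}\ge c_\delta\big(\log M(\lambda(\underline\mu+2\delta))-\log M(\lambda(\underline\mu+\delta))\big).$$
Apply Theorem 2.7(3) to both bounds and let $\delta\to0$. ∎
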